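# Coactive Critiquing without the Missing-Feature Term: The Optimal Trade-off between Regret and Critiques

Claude

*Autonomous unpublished manuscript*

## Abstract

In Coactive Critiquing, a learner discovers the features of a user's utility by asking her to explain her corrections. The known regret bound contains the total contribution of the undiscovered features, which need not vanish on average. We remove this term for users who name features with probability proportional to their contribution. With $K$ critiques and catalogues of $N$ options, our algorithm has expected average regret $O((\ln N/K)^{1/3})$, plus the usual slack term, however many features are hidden. For users whose corrections never lower the utility, we determine the minimax rate with $m$ features: it is $\Theta(\min\{1,\,m/K,\,(\ln N/K)^{1/3}\})$. For $\pm1$ features the same algorithm attains $\sqrt{\ln N/K}$ up to logarithmic factors in the horizon. No such guarantee is possible if the user always names the most important feature.

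## Introduction

A preference elicitation system learns what a user wants by interacting with her. In Coactive Learning (Shivaswamy and Joachims 2015), the system proposes a configuration and the user edits it into a better one. If her utility is linear in known features, a perceptron attains average regret $O(1/\sqrt T)$ after $T$ iterations.

Often the features are not known. A traveller may swap one hotel for another because of a criterion that the designer never considered. Coactive Critiquing, introduced by Teso, Dragone, and Passerini (2017), lets the system ask for the reason and add the answer to its feature space. Their regret bound is the perceptron bound plus the average utility gain carried by features that are still missing. That term is left unbounded. The result therefore does not say whether the regret vanishes, or how many critiques are needed.

One remedy is to keep asking until every relevant feature has been named. The cost then grows with the number of features. This gives nothing when the utility is a sum of many small effects, most of which will never be mentioned.

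In this paper we show that finding them all is unnecessary. If features are named with probability proportional to their contribution, the acquired ones act as a random sample of the hidden ones. The sample is biased by unknown weights and by the learner's own choices, but a multiplicative update on clipped features can still exploit it. Our algorithm keeps the earlier guarantee, up to a lower-order term. It also satisfies a bound in which an explicit function of the critique budget replaces the missing-feature term. We prove matching lower bounds, and give an instance on which the original algorithm has constant average regret while ours converges.

We first review related work. The Method section gives the model, the algorithm and its guarantees, and the Worst-Case Evaluation section gives the lower bounds. Proofs are in the appendices.

## Related Work

The closest work is that of Teso, Dragone, and Passerini (2017). We use their protocol and their norm assumptions, and our critique model generalizes the user simulated in their experiments. Boutilier, Regan, and Viappiani (2009) had earlier treated feature elicitation as concept learning.

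When all $m$ features are visible and the user returns an optimal configuration, Coactive Learning becomes online inverse linear optimization. There the total regret was reduced to $O(m\log T)$ (Gollapudi et al. 2021; Sakaue 2026a), then to $O(m)$ (Dewasurendra 2026; Cai et al. 2026), and finally to the optimal $O(\sqrt m)$ (Sakaue 2026b; Gupta et al. 2026; Zhou 2026). These results concern the perceptron part of the bound and leave the missing-feature term untouched. We show that hiding the features changes the minimax rate, and that maximizing a linear function of the acquired features cannot attain it.

Feature feedback has also been studied in classification (Poulis and Dasgupta 2017; Dasgupta and Sabato 2020) and in linear bandits (Oswal, Bhargava, and Nowak 2019). The bandit guarantees depend on the number of relevant features and on a lower bound for the probability of discovering each. Our cube-root bound depends on neither. The advantage of random over deterministic critiques parallels that of random counterexamples in query learning (Angluin and Dohrn 2017).

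We borrow several tools. The multiplicative update is that of Winnow and Prod (Littlestone 1988; Cesa-Bianchi, Mansour, and Stoltz 2007), with weight added over time as in Herbster and Warmuth (1998). Dewasurendra (2026) also pools tests at dyadic scales in one vote. Asking at random times comes from label-efficient prediction (Cesa-Bianchi, Lugosi, and Stoltz 2005). The analysis uses Maurey's sampling argument (Pisier 1981), inverse-probability weights (Horvitz and Thompson 1952), and counting as in sample compression (Littlestone and Warmuth 1986). Our coverage argument was suggested by smoothed online learning with an unknown base measure (Block, Rakhlin, and Shetty 2024).

## Method

We write $\|\cdot\|$ for the Euclidean norm, $a_+=\max\{a,0\}$ and $a_-=(-a)_+$. The letters $c$ and $C$ denote positive absolute constants.

**Coactive Learning.** A configuration $x$ has features $\phi^*(x)\in\mathbb R^m$, with $\|\phi^*(x)\|\le R$, and utility $u^*(x)=\langle w^*,\phi^*(x)\rangle$. At iteration $t=1,\dots,T$ the learner receives a catalogue $\mathcal X^t$ of at most $N$ configurations, where $N\ge2$. It proposes $x^t\in\mathcal X^t$, and the user replies with $\bar x^t\in\mathcal X^t$. The weights, features and catalogues are arbitrary but fixed before the interaction. The replies may depend on the whole history.

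Let $x^{*t}$ maximize $u^*$ over $\mathcal X^t$. The user is *$\alpha$-informative*, with $\alpha\in(0,1]$ and slacks $\xi^t\in\mathbb R$, if
$$u^*(\bar x^t)-u^*(x^t)=\alpha\big(u^*(x^{*t})-u^*(x^t)\big)-\xi^t .$$
The average regret $REG_T=\frac1T\sum_t(u^*(x^{*t})-u^*(x^t))$ then satisfies
$$REG_T=\frac{\Gamma_T}{\alpha}+\frac1{\alpha T}\sum_{t=1}^T\xi^t,\qquad \Gamma_T:=\frac1T\sum_{t=1}^T\big(u^*(\bar x^t)-u^*(x^t)\big).\tag{1}$$
So a regret bound with this slack term is the same thing as a bound on the *average gain* $\Gamma_T$.

Teso, Dragone, and Passerini work with one catalogue and note the extension to contexts. Our results cover both cases. Changing catalogues are the substantive one, since with one catalogue the rule $x^{t+1}=\bar x^t$ makes $\Gamma_T$ telescope.

**Coactive Critiquing.** At iteration $t$ the learner sees only the features in a set $S^t$. The initial set $S^1$ is fixed and may be empty. After seeing $\bar x^t$, the learner may request a critique. The user then names at most one feature, which is added to form $S^{t+1}$. At most $K$ requests are allowed, where $1\le K\le T$. Define
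$$\Delta^t=\phi^*(\bar x^t)-\phi^*(x^t),\qquad c_i^t=w_i^*\Delta_i^t,\qquad \eta^t=\sum_{i\notin S^{t+1}}c_i^t .$$
The original algorithm runs a perceptron on the acquired features and has the following guarantee.

**Theorem 1** (Teso, Dragone, and Passerini 2017, Proposition 2). *For an $\alpha$-informative user,*
$$REG_T\le\frac{2R\|w^*\|}{\alpha\sqrt T}+\frac1{\alpha T}\sum_{t=1}^T(\xi^t+\eta^t).$$

Removing $\eta^t$ requires some assumption on the critiques. We call the user *$\beta$-responsive*, for $\beta\in(0,1]$, if on every request, conditionally on the history, each feature $i\notin S^t$ with $c_i^t>0$ is named with probability at least
$$\beta\,\frac{c_i^t}{\sum_{j=1}^m(c_j^t)_+}.$$
With the remaining probability she may repeat a known feature, name an irrelevant one, or stay silent. The simulated user of the original paper samples features in proportion to their contributions. With negative contributions discarded, she is $1$-responsive. So is a user who samples in this way among the missing features only.

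**Clipped Coactive Critiquing.** A sampled feature stands in for many hidden ones, so one extreme value of it should not decide the proposal. We therefore clip it. The right threshold depends on its unknown weight, so we try many. For each signed *scale* $b\in\{\pm2^j:j\in\mathbb Z\}$ let
$$\psi_{i,b}(x)=\max\{-1,\min\{1,\phi_i^*(x)/b\}\},\qquad r_{i,b}^t=\psi_{i,b}(\bar x^t)-\psi_{i,b}(x^t).$$
The learner keeps a perceptron vector $v^t$ and weights $z_{i,b}^t\ge0$, all supported on acquired features. It scores configurations by
$$\hat u^t(x)=\frac{\langle v^t,\phi^*(x)\rangle}{R^2}+\frac14\sum_{i,b}z_{i,b}^t\,\psi_{i,b}(x).$$
Let $g^t$ be $\Delta^t$ with the coordinates outside $S^{t+1}$ set to zero.

> **Algorithm 1.** Start with $v^1=0$ and $z^1=0$. For $t=1,\dots,T$:
>
> 1. Propose $x^t\in\arg\max_{x\in\mathcal X^t}\hat u^t(x)$ and receive $\bar x^t$.
> 2. If fewer than $K$ critiques have been requested, request one with probability $K/(2T)$.
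> 3. Set $v^{t+1}=v^t+g^t$ and $z_{i,b}^{t+1}=z_{i,b}^t\,(1+r_{i,b}^t/4)$.
> 4. For each $i\in S^{t+1}\setminus S^1$ and each scale $b$ with $1/T\le\Delta_i^t/b\le2$, *seed* the pair $(i,b)$ by adding $1/(4T^3)$ to $z_{i,b}^{t+1}$.

The algorithm needs only $R$, $K$ and $T$. It stores $O(KT\log 2T)$ nonzero weights $z_{i,b}$, so it runs in polynomial time on explicitly listed catalogues. For two-valued features the score is affine in the features, and inference is the same problem as in the original method.

**When to ask for critiques.** The original method asks when the collected rankings become inconsistent. Step 2 instead tosses a coin after the user has replied. Every missing feature is then acquired with probability at least proportional to its current contribution, whatever the user's strategy.

**Theoretical analysis.** Let $\rho_i$ be the largest value of $|\phi_i^*|$ on the catalogues. We use two measures of the size of the utility:
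$$U=R\|w^*\|,\qquad V=\sum_i|w_i^*|\rho_i .$$

**Theorem 2.** *Algorithm 1 requests at most $K$ critiques. For an $\alpha$-informative user it has the following guarantees.*

*(a) On every run,*
$$REG_T\le\frac{U\sqrt{4T+1}}{\alpha T}+\frac1{\alpha T}\sum_{t=1}^T(\xi^t+\eta^t).$$

*(b) If the user is $\beta$-responsive, then*
$$\mathbb E\,REG_T\le\frac{3U}{\alpha\sqrt T}+\frac1{\alpha T}\,\mathbb E\sum_{t=1}^T\xi^t+\frac C\alpha\min\left\{\frac{Um}{\beta K},\ \ U\Big(\frac{\ln N}{\beta K}\Big)^{1/3},\ \ V\sqrt{\frac{\ln N\,\ln^3(2T)}{\beta K}}\right\}.$$

The proof is in Appendices A to C. Part (a) is Theorem 1 with $\sqrt{4T+1}$ in place of $\sqrt{4T}$. Part (b) contains no $\eta^t$, and its last two alternatives do not involve $m$. For $\pm1$ features, such as those in the synthetic task of the original paper, $V=\|w^*\|_1\le U$. Taking $K=T$ and constant $\beta$ then recovers the perceptron's $1/\sqrt T$ rate up to logarithmic factors, even if almost all features stay hidden forever.

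The additive $1/\sqrt T$ term matters only when $m$ is small. It can be removed for *monotone* users, those with $u^*(\bar x^t)\ge u^*(x^t)$ for all $t$.

**Proposition 3.** *Given $m$, there is an algorithm with at most $K$ critiques such that $\mathbb E\,\Gamma_T\le36\,Um/(\beta K)$ for every monotone $\beta$-responsive user.*

The proof, in Appendix D, combines our query rule with the metric of Cai et al. (2026) and the second-order perceptron of Sakaue (2026a).

## Worst-Case Evaluation

We evaluate the guarantees against lower bounds; we report no experiments. In this section $S^1=\emptyset$, learners may be randomized, and proofs are deferred to Appendix E.

**Lower bounds.** The users in our constructions always return an optimal configuration. They are therefore monotone, and $REG_T=\Gamma_T$.

**Theorem 4.** *Let $N\ge4$, $1\le K\le T$ and $\beta\in(0,1]$, and fix a learner that requests at most $K$ critiques.*

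*(a) For every $m\ge3$ there is an instance with $R=\|w^*\|=1$ and a $\beta$-responsive user on which*
$$\mathbb E\,REG_T\ge c\min\Big\{1,\ \frac m{\beta K},\ \Big(\frac{\ln N}{\beta K}\Big)^{1/3}\Big\}.$$

*(b) There is an instance with $\pm1$ features, $U=V=1$ and a $\beta$-responsive user on which $\mathbb E\,REG_T\ge c\min\{1,\sqrt{\ln N/(\beta K)}\}$.*

Theorem 2(b), Proposition 3, Theorem 4(a) and the trivial bound $\Gamma_T\le2U$ together give the minimax rate.

**Corollary 5.** *For all $m\ge3$, $N\ge4$, $1\le K\le T$ and $\beta\in(0,1]$, the minimax value of $\mathbb E\,\Gamma_T$ over monotone $\beta$-responsive users with $U\le1$ is*
$$\Theta\Big(\min\Big\{1,\ \frac m{\beta K},\ \Big(\frac{\ln N}{\beta K}\Big)^{1/3}\Big\}\Big).$$
*The same holds for $\mathbb E\,REG_T$ over $\beta$-responsive users who return optimal configurations.*

With $K=T$ and $\beta=1$, the minimax total regret is thus $\Theta(\min\{T,\,m,\,T^{2/3}\ln^{1/3}N\})$. With visible features it is $O(\sqrt{\min\{T,m\}})$.

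**Role of the assumptions.** Theorem 4 shows that a bound free of $m$ must depend on $N$. The next result shows that random critiques, catalogues fixed in advance and a nonlinear score cannot simply be dropped either.

**Proposition 6.** *Let $K=T$. Each statement below holds on an instance with $U\le1$.*

*(a) If the user always names the feature with the largest contribution, every learner can be forced to have $\mathbb E\,REG_T\ge1/4$, with $N=2$.*

*(b) The same holds for a $1$-responsive user if $\mathcal X^t$ may depend on $S^t$.*

*(c) There is a catalogue with $N=8T^2+1$ on which every learner that maximizes a linear function of the acquired features has $REG_T\ge1/2$. Here ties are broken against the learner when that function is zero.*

Part (a) concerns the critique that Teso, Dragone, and Passerini regard as ideal. In the worst case, the sampling they use to model noise is more useful. Part (c) applies to their algorithm with any rule for requesting critiques. On that instance, with a $1$-responsive user, Algorithm 1 has expected average regret $O((\ln(2T)/T)^{1/3})$.

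## Conclusion

We replaced the missing-feature term of Coactive Critiquing with an explicit function of the critique budget, and showed that the resulting trade-off is optimal up to constants for monotone users. The number of critiques needed for a given regret is at most logarithmic in the catalogue size, however many features the utility has.

Some gaps remain. The upper and lower bounds in terms of $V$ differ by a factor $\ln^{3/2}(2T)$. For non-monotone users and $m<\beta K/\sqrt T$, we do not know whether the additive $1/\sqrt T$ term is needed. Our lower bounds concern $\Gamma_T$, so they do not settle the best dependence on $\alpha$ for users without slack.

## Appendix A: Proof of Theorem 2, Part (a) and the First Bound

By (1) it suffices to bound $\Gamma_T$. Let $D=\min\{U,V\}$, which we may assume positive. Then $\sum_i|c_i^t|\le2D$ for all $t$. Put
$$\Lambda=\ln(10T^4),\qquad \kappa=\frac{\beta K}{4T}.$$

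(i) *Removing the budget.* Couple the algorithm with the version that ignores the cap in step 2. They differ only if a binomial variable of mean $K/2$ exceeds $K$. By Chebyshev's inequality this has probability at most $2/K$. Since $|\Gamma_T|\le2D$, the expected gains differ by at most $8D/K$, which each bound in part (b) absorbs. From now on, expectations refer to the uncapped version. The pathwise step (ii) holds for both.

(ii) *The potential.* Let $\Phi^t=\|v^t\|^2/(2R^2)+\sum_{i,b}z_{i,b}^t$. Since $v^t$ is supported on $S^t$,
$$\Phi^{t+1}-\Phi^t=\hat u^t(\bar x^t)-\hat u^t(x^t)+\frac{\|g^t\|^2}{2R^2}+(\text{weight seeded at } t).$$
The difference of scores is nonpositive, and $\|g^t\|\le2R$. Each iteration seeds at most $T$ features, each at no more than $\log_2(2T)+1\le2T$ scales. The total seeded weight is therefore at most $1/2$, and $\Phi^t\le2T+1/2$ throughout.

In particular $\|v^{T+1}\|\le R\sqrt{4T+1}$. As $T\Gamma_T=\langle w^*,v^{T+1}\rangle+\sum_t\eta^t$, part (a) follows from the Cauchy–Schwarz inequality.

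Now suppose $(i,b)$ is seeded at iteration $s$. All factors $1+r_{i,b}^t/4$ are at least $1/2$, and later seeds only add weight. Hence, for $s\le s'\le T$,
$$\prod_{s<t\le s'}(1+r_{i,b}^t/4)\le4T^3(2T+1/2)\le10T^4 .$$
Using $\ln(1+y)\ge y-y^2$ for $|y|\le1/2$, we get
$$\sum_{s<t\le s'}\Big(r_{i,b}^t-\tfrac14(r_{i,b}^t)^2\Big)\le4\Lambda.\tag{2}$$

(iii) *Acquisition probabilities.* Let $\mathbb E_t$ denote expectation given the history up to and including $\bar x^t$. Let $p_i^t$ be the corresponding probability that $i$ is newly acquired at iteration $t$, so $p_i^t=0$ for $i\in S^t$. Responsiveness gives
$$p_i^t\ge\kappa\,(c_i^t)_+/D\qquad(i\notin S^t).\tag{3}$$
Each feature is acquired at most once, so
$$\mathbb E\sum_t(\eta^t)_+\le\frac D\kappa\,\mathbb E\sum_{t,i}p_i^t\le\frac{4TDm}{\beta K}.\tag{4}$$
With part (a), this proves the first bound of part (b).

(iv) *Reduction for the other bounds.* The initial features contribute $\sum_{i\in S^1}w_i^*v_i^{T+1}\le3U\sqrt T$ to $T\Gamma_T$. The algorithm is unchanged if a feature and its weight both change sign, so assume $w_i^*\ge0$ for all $i$. It remains to bound the expectation of
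$$G=\sum_{t=1}^T\sum_{i\in I}c_i^t,\qquad I=\{i\notin S^1:w_i^*>0\}.$$
In Appendices B and C, sums over features range over $I$, and $w_i$ means $w_i^*$.

## Appendix B: Proof of Theorem 2, the Second Bound

Rescale so that $R=\|w^*\|=1$. This rescales the scales $b$ too, but we use only that consecutive positive scales have ratio $2$. Put
$$\varepsilon=\Big(\frac{\ln N}{\beta K}\Big)^{1/3},\qquad\lambda=\beta K\varepsilon=\frac{\ln N}{\varepsilon^2}.$$
Let $b_i$ be the scale in $[w_i/\varepsilon,2w_i/\varepsilon)$. Then $\sum_iw_ib_i\le2/\varepsilon$.

(i) *Clipping.* For a pair $e=(x,\bar x)$ define
$$d_i=\phi_i^*(\bar x)-\phi_i^*(x),\qquad r_i=\psi_{i,b_i}(\bar x)-\psi_{i,b_i}(x),\qquad\ell_i(e)=b_i(r_i-r_i^2/4).$$
Since $|r_i|\le\min\{2,|d_i|/b_i\}$, we have $|\ell_i(e)|\le\frac32b_i|r_i|$. Therefore
$$|\ell_i(e)|\le3b_i,\qquad\sum_i\ell_i(e)^2\le9.\tag{5}$$
Clipping a number $a$ to $[-b,b]$ changes it by $(|a|-b)_+\le a^2/(4b)$. Hence
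$$\sum_iw_i|d_i-\ell_i(e)|\le\sum_i\frac{w_i}{4b_i}\big(\phi_i^*(x)^2+\phi_i^*(\bar x)^2+d_i^2\big)\le\frac32\varepsilon.\tag{6}$$
Write $\ell_i^t=\ell_i(x^t,\bar x^t)$.

(ii) *Coverage.* Call $t$ *regular* for $i$ if $1/T\le\Delta_i^t/b_i\le2$. We measure the opportunity that $i$ has had to be named by $h_i^1=0$ and
$$h_i^{t+1}=\min\Big\{1,\ h_i^t+\frac{\kappa\Delta_i^t}{\lambda w_i}\,\mathbf 1[t\text{ regular for }i]\Big\},\qquad a_i^t=h_i^{t+1}-h_i^t .$$
The increment $a_i^t\ge0$ is determined before the coin of iteration $t$ is tossed. If $i\notin S^t$ and $a_i^t>0$, then (3) gives
$$a_i^t/p_i^t\le1/(\lambda w_i^2).\tag{7}$$
In that case let $\hat a_i^t=(a_i^t/p_i^t)\,\mathbf 1[i\text{ is acquired at }t]$. Otherwise let $\hat a_i^t=a_i^t$. Then $\mathbb E_t\hat a_i^t=a_i^t$, and $\hat a_i^t>0$ implies that $(i,b_i)$ is seeded at $t$.

With $\hat h_i^t=\sum_{s<t}\hat a_i^s$, decompose
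$$G=\underbrace{\sum_{t,i}w_i(1-h_i^t)\Delta_i^t}_{G_1}+\underbrace{\sum_{t,i}w_ih_i^t(\Delta_i^t-\ell_i^t)}_{G_2}+\underbrace{\sum_{t,i}w_i(h_i^t-\hat h_i^t)\ell_i^t}_{G_3}+\underbrace{\sum_{t,i}w_i\hat h_i^t\ell_i^t}_{G_4}.$$
By (6), $G_2\le\frac32\varepsilon T$.

(iii) *The uncovered part.* If $t$ is not regular for $i$, then $(\Delta_i^t)_+\le b_i/T+(\Delta_i^t)^2/(2b_i)$. Such pairs $(t,i)$ contribute at most $2/\varepsilon+2\varepsilon T$ to $G_1$.

Next fix $i$ and consider its regular iterations with $h_i^t<1$. Over all but the last of them, the values $\Delta_i^t$ sum to at most $\lambda w_i/\kappa$. The last has $\Delta_i^t\le2b_i$. Regular pairs thus contribute at most $\lambda/\kappa+4/\varepsilon$. Since $\lambda/\kappa=4\varepsilon T$,
$$G_1\le6\varepsilon T+6/\varepsilon .$$

(iv) *The sampling error.* Fix $t$ and a pair $e\in\mathcal X^t\times\mathcal X^t$. The numbers $\ell_i(e)$ are deterministic, because the catalogues are fixed in advance. Let $Y_s=w_i\hat a_i^s\ell_i(e)$ if a feature $i\in I$ is newly acquired at iteration $s$, and $Y_s=0$ otherwise. Then
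$$M(e):=\sum_iw_i(h_i^t-\hat h_i^t)\ell_i(e)=\sum_{s<t}(\mathbb E_sY_s-Y_s).$$
By (5), (7) and $\sum_sa_i^s\le1$,
$$|Y_s|\le\frac6{\lambda\varepsilon},\qquad\sum_{s<t}\mathbb E_sY_s^2\le\frac1\lambda\sum_{s<t}\sum_ia_i^s\ell_i(e)^2\le\frac9\lambda .$$
Take $\gamma=\lambda\varepsilon/6$. Since $\exp(y)\le1+y+y^2$ for $|y|\le1$,
$$\mathbb E_s\exp\big(\gamma(\mathbb E_sY_s-Y_s)\big)\le\exp(\gamma^2\,\mathbb E_sY_s^2).$$
It follows that $\mathbb E\exp(\gamma M(e))\le\exp(9\gamma^2/\lambda)$. There are at most $N^2$ pairs, so Jensen's inequality gives
$$\mathbb E\max_eM(e)\le\frac{2\ln N}\gamma+\frac{9\gamma}\lambda=\frac{27}2\varepsilon .$$
The maximum covers the adaptively chosen pair $(x^t,\bar x^t)$. Hence $\mathbb EG_3\le\frac{27}2\varepsilon T$.

(v) *The sampled part.* Exchange the sums and apply (2) whenever $\hat a_i^s>0$:
$$G_4=\sum_{i,s}w_i\hat a_i^s\sum_{t>s}\ell_i^t\le4\Lambda\sum_iw_ib_i\hat h_i^{T+1}.$$
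As $\mathbb E\hat h_i^{T+1}=\mathbb Eh_i^{T+1}\le1$, we get $\mathbb EG_4\le8\Lambda/\varepsilon$.

Altogether, $\mathbb EG\le21\varepsilon T+(6+8\Lambda)/\varepsilon$. Since $\beta K\le T$, we have $\varepsilon^2T\ge(\ln2)^{2/3}T^{1/3}$, and so $6+8\Lambda\le C\varepsilon^2T$. Thus $\mathbb EG=O(\varepsilon T)$. ∎

## Appendix C: Proof of Theorem 2, the Third Bound

Discard features with $\rho_i=0$, and put
$$y_i^t=\frac{\Delta_i^t}{2\rho_i}\in[-1,1],\qquad\mu_i=\frac{w_i\rho_i}V,\qquad A_i^t=\sum_{s\le t}(y_i^s)_+ .$$
Then $\mu$ is a measure on $I$ of mass at most $1$, and $G=2V\sum_i\mu_i\sum_ty_i^t$. By (3), $p_i^t\ge\kappa\mu_i(y_i^t)_+$ for $i\notin S^t$.

Call a real sequence $y$ *$(\theta,L)$-drifting* if there are an index $s$ and an interval $J\subseteq(s,T]$ with
$$\sum_{t\le s}(y^t)_+\ge L,\qquad\sum_{t\in J}(y^t-\theta|y^t|)\ge\theta L .$$
Let $B^2=C_0T\Lambda\ln N/\kappa$, for a large absolute constant $C_0$. Steps (i) to (iii) prove that, for $0<\theta\le1$ and $1\le L\le T$,
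$$\mathbb E\,\mu\{i:y_i\text{ is }(\theta,L)\text{-drifting}\}\le B^2/(\theta L)^2.\tag{8}$$
We may assume $\theta L>B$. Then $\theta^2L>B^2/T\ge768\Lambda$.

(i) *Features acquired early do not drift.* Call $i$ *early* if it is acquired at an iteration $t$ with $A_i^{t-1}<L/4$. We claim that $y_i$ is then not $(\theta/4,L/4)$-drifting.

Suppose $A_i^s\ge L/4$ and $J\subseteq(s,T]$. Then $i\in S^{s+1}$. Take the scale $b\in[2\rho_i/\theta,4\rho_i/\theta)$. No clipping occurs at this scale, so $r^t:=r_{i,b}^t=\chi y_i^t$ with $\chi=2\rho_i/b\in(\theta/2,\theta]$. The first $t\in J$ with $r^t\ge1/T$, if there is one, seeds $(i,b)$. The values $r^t$ on $J$ up to and including that iteration, or on all of $J$ if there is none, sum to at most $2$. By (2), $\sum_J(r^t-(r^t)^2/4)\le4\Lambda+2\le5\Lambda$. Dividing by $\chi$ gives
$$\sum_{t\in J}\Big(y_i^t-\frac\theta4|y_i^t|\Big)\le\frac{10\Lambda}\theta<\frac{\theta L}{16}.$$

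(ii) *A few iterations detect drift.* Let $\pi=768\Lambda/(\theta^2L)\le1$ and $\zeta=\theta/16$. Independently of the whole run, form a set $\Sigma$ by including each iteration independently with probability $\pi$. Let $\tilde y_i^t=y_i^t\,\mathbf 1[t\in\Sigma]/\pi$. Call $i$ *accurate* if, for every interval $J$ and both signs,
$$\Big|\sum_{t\in J}(\tilde y_i^t)_\pm-\sum_{t\in J}(y_i^t)_\pm\Big|\le\zeta\Big(\sum_{t\in J}(y_i^t)_\pm+L\Big).$$
Condition on the run. Each sampled sum has independent terms in $[0,1/\pi]$, and its variance is at most its mean divided by $\pi$. By Bernstein's inequality, each requirement fails with probability at most $2\exp(-\zeta^2L\pi/3)=2\exp(-\Lambda)$. So a given feature is inaccurate with probability at most $1/(2T^2)$.

For an accurate feature,
$$y_i\text{ is }(\theta,L)\text{-drifting}\ \Rightarrow\ \tilde y_i\text{ is }(\tfrac\theta2,\tfrac L2)\text{-drifting}\ \Rightarrow\ y_i\text{ is }(\tfrac\theta4,\tfrac L4)\text{-drifting},\tag{9}$$
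with the same $s$ and $J$. The prefix conditions follow from $1-2\zeta\ge\frac12$ and $(\frac12-\zeta)/(1+\zeta)\ge\frac14$. For the interval conditions, let $Q=\sum_J|y_i^t|$. Replacing $y_i$ by $\tilde y_i$ changes $\sum_J(y_i^t-\frac\theta2|y_i^t|)$ by at most $\frac\theta8(Q+L)$. The two implications then follow from
$$\theta L+\tfrac\theta2Q-\tfrac\theta8(Q+L)\ge\tfrac{\theta L}4,\qquad\tfrac{\theta L}4-\tfrac\theta8(Q+L)+\tfrac\theta4Q\ge\tfrac{\theta L}{16}.$$

(iii) *Counting.* Let $F^*$ be the set of features $i$ for which $\tilde y_i$ is $(\theta/2,L/2)$-drifting. It is determined by $\Sigma$ and the pairs $(x^t,\bar x^t)$ with $t\in\Sigma$. Given $\Sigma$, it therefore lies in a deterministic family $\mathcal F$ of at most $N^{2|\Sigma|}$ sets.

For a fixed $F\subseteq I$, let $Z_F$ indicate that $F$ contains no early feature, and let
$$q_F^t=\sum_{i\in F:\ A_i^{t-1}<L/4}p_i^t,\qquad H_F=\sum_tq_F^t .$$
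Here $q_F^t$ is the conditional probability that a feature of $F$ is acquired early at iteration $t$. Since $(1-q)\exp(q)\le1$, iterated conditioning gives $\mathbb E[Z_F\exp(H_F)]\le1$. As $\Sigma$ is independent of the run, Jensen's inequality yields
$$\mathbb E\Big[\max_{F\in\mathcal F}Z_FH_F\ \Big|\ \Sigma\Big]\le\ln(1+N^{2|\Sigma|})\le1+2|\Sigma|\ln N .$$

At most $T$ features are acquired, so all of them are accurate with probability at least $1-1/(2T)$. On that event $Z_{F^*}=1$, by (9) and step (i). On the same event, every accurate $(\theta,L)$-drifting feature $i$ lies in $F^*$ and so is not early. It is therefore missing at the start of every iteration with $A_i^{t-1}<L/4$. Since $A_i^T\ge L$, it contributes at least $\kappa\mu_iL/4$ to $H_{F^*}$.

Adding the probability of the bad event and the expected mass of inaccurate features, the left side of (8) is at most
$$\frac{4(1+2\pi T\ln N)}{\kappa L}+\frac1T .$$
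Since $\pi T\ge1$ and $1/T\le T/(\theta L)^2$, this proves (8) for large $C_0$.

(iv) *Summing over levels.* The iterations with $A_i^{t-1}<1$ contribute at most $2$ to $\sum_ty_i^t$. Split the others into the intervals $J_{i,L}=\{t:L\le A_i^{t-1}<2L\}$, where $L\le T$ runs over $1,2,4,\dots$. Let $W_{i,L}=\sum_{t\in J_{i,L}}y_i^t$.

The positive parts on $J_{i,L}$ sum to at most $2L$. So if $W_{i,L}\ge u>0$, then $u\le2L$ and $\sum_{J_{i,L}}|y_i^t|\le4L$. This makes $y_i$ $(u/(5L),L)$-drifting. By (8),
$$\mathbb E\sum_i\mu_iW_{i,L}\le\int_0^\infty\min\{1,25B^2/u^2\}\,du=10B .$$
Hence $\mathbb EG\le2V\big(2+10B(1+\log_2T)\big)$. Substituting $B/T=2\sqrt{C_0\Lambda\ln N/(\beta K)}$ completes the proof of Theorem 2. ∎

## Appendix D: Proof of Proposition 3

Rescale so that $2R=\|w^*\|=1$, and put $\tau=1/(4m)$. Keep the query rule and the vector $v^t$ of Algorithm 1. Start from $H^1=\mathrm{Id}$, and set
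$$P^t=(H^t)^{-1},\qquad s_t=\|g^t\|_{P^t},\qquad H^{t+1}=H^t+\frac\tau{s_t}g^t(g^t)^\top,$$
where $\|a\|_P^2=a^\top Pa$. Skip the update if $g^t=0$. Propose a maximizer of $\langle P^tv^t,\phi^*(x)\rangle$. The learner can do so because $P^tv^t$ is supported on $S^t$.

(i) We repeat the trace argument of Cai et al. (2026), allowing $\|g^t\|\le1$. The Sherman–Morrison formula and the concavity of $P\mapsto\operatorname{tr}P^{1/2}$ give
$$\operatorname{tr}(P^t)^{1/2}-\operatorname{tr}(P^{t+1})^{1/2}\ge\frac{\tau\,(g^t)^\top(P^t)^{3/2}g^t}{2s_t(1+\tau s_t)}\ge\frac{\tau s_t^2}4 .$$
The last step uses $s_t\le1$ and Jensen's inequality in the form $(g^t)^\top(P^t)^{3/2}g^t\ge s_t^3/\|g^t\|$. Summing gives $\sum_ts_t^2\le16m^2$.

(ii) The choice of $x^t$ implies $\langle P^tv^t,g^t\rangle\le0$, and $P^{t+1}\preceq P^t$. So $\|v^{t+1}\|_{P^{t+1}}^2\le\|v^t\|_{P^t}^2+s_t^2$, and $\|v^{T+1}\|_{P^{T+1}}\le4m$.

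(iii) Let $e_t=\langle w^*,g^t\rangle$ and $n_t=\|w^*\|_{H^t}$. As $|e_t|\le n_ts_t$, we have $n_{t+1}^2\le n_t^2+\tau n_t|e_t|$, and so $n_{t+1}\le n_t+\tau|e_t|/2$. By the Cauchy–Schwarz inequality,
$$\sum_te_t\le4m\,n_{T+1}\le4m+\frac12\sum_t|e_t| .$$
This rearranges to $\sum_te_t\le8m+2\sum_t(e_t)_-$. Monotonicity means $e_t+\eta^t\ge0$, so $(e_t)_-\le(\eta^t)_+$. In the original units,
$$T\Gamma_T\le16Um+3\sum_t(\eta^t)_+ .$$
Inequality (4) and the budget correction $8U/K$ depend only on the query rule. Applying them gives the claim. ∎

## Appendix E: Proofs of Theorem 4 and Proposition 6

For Theorem 4 we draw the catalogues independently at random before the interaction. Averaging then yields a fixed bad sequence. When asked for a critique, the user stays silent with probability $1-\beta$. Otherwise she samples a feature in proportion to $(c_i^t)_+$, if some contribution is positive.

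**Theorem 4(a).** Let $k=m-2$ and $n=\lfloor N/2\rfloor$, and set
$$\varepsilon=\min\Big\{\frac12,\ \frac k{24\beta K},\ \Big(\frac{\log_2n}{96\beta K}\Big)^{1/3}\Big\},\qquad h=\lceil4k\varepsilon^2\rceil\le k,\qquad a=\frac{\varepsilon\sqrt{2k}}h .$$

(i) *The instance.* There are $k$ *ordinary* features of weight $1/\sqrt{2k}$ and two *markers* of weight $1/2$. At each iteration, draw a uniform set $Z$ of $h$ ordinary features and $n$ vectors supported on $Z$. One vector, *planted* at a uniform position, equals $a$ throughout $Z$. The others have independent uniform entries $\pm a$ on $Z$.

Each vector appears in the catalogue twice, once with marker values $(1/\sqrt2,0)$ and once with $(0,1/\sqrt2)$. Since $ha^2\le1/2$, all feature vectors have norm at most $1$. Both planted copies are optimal. The user returns the one whose marker values differ from those of $x^t$.

(ii) *Few useful features are visible.* One marker always contributes $1/(2\sqrt2)$. The ordinary contributions are nonnegative and sum to at most $2\varepsilon$. So a request yields an ordinary feature with probability at most $6\beta\varepsilon$.

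The current set $Z$ is independent of $S^t$. Hence $j=|Z\cap S^t|$ satisfies $\mathbb Ej\le6\beta K\varepsilon h/k$. This is at most $h/4$. It is also at most $24\beta K\varepsilon^3+\frac14\le\frac12\log_2n$. By Markov's inequality, with probability at least $1/2$ we have both $j\le h/2$ and $2^j\le n$.

(iii) *The regret.* Condition on the past and on such a $Z$. With probability at least $1-(1-1/n)^{n-1}\ge1/2$, some other vector agrees with the planted one on all visible coordinates. Given the visible values, the planted position is uniform among the vectors that equal $a$ throughout $Z\cap S^t$. The learner therefore misses it with probability at least $1/4$.

On a miss, the $h-j$ hidden signs of the chosen vector are uniform, so the expected regret is at least $\varepsilon(h-j)/h\ge\varepsilon/2$. Each iteration thus has expected regret at least $\varepsilon/16$. ∎

**Theorem 4(b).** Let $\varepsilon^2=\min\{1,\ln N/(4\beta K)\}$, $m=\lceil18K/\varepsilon\rceil$ and $w_i^*=1/m$. Each catalogue has $N$ configurations with independent $\pm1$ features. These have mean $0$, except in one uniformly placed planted configuration, where they have mean $\varepsilon$.

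Given the past, the mutual information between the planted position and the visible values is at most $|S^t|\varepsilon^2$. Also $\mathbb E|S^t|\le\beta K$. By Fano's inequality, the learner proposes the planted configuration with probability at most $(\beta K\varepsilon^2+\ln2)/\ln N\le3/4$.

The regret is at least the utility of the planted configuration minus that of $x^t$. In expectation, hidden features contribute at least $\frac\varepsilon4(1-K/m)$ to this difference. Visible features contribute at least $-2K/m$. The sum is at least $\varepsilon/8$. ∎

**Proposition 6.** (a) Let $m=2T$, with strictly decreasing weights in $[1/(2\sqrt m),1/\sqrt m]$. Catalogue $t$ contains $f^t$ and $-f^t$ in random order, where $f_i^t=\mathbf 1[i\ge t]/\sqrt m$. After a mistake, the largest contribution is that of feature $t$. Otherwise all contributions vanish, and we let the user name feature $t$ as well. Hence $S^t\subseteq\{1,\dots,t-1\}$, and the two options look identical. Their utilities differ by at least $1/2$, and the learner errs with probability $1/2$.

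(b) Use the same construction with $f_i^t=\mathbf 1[i\notin S^t]/\sqrt m$.

(c) Let $m=4T^2$ and $w_i^*=1/\sqrt m$. The catalogue consists of the vector $w^*$ and the $2m$ signed coordinate vectors. A nonzero weight vector $v$ with at most $T$ nonzero entries gives $w^*$ a score of at most $\|v\|_\infty/2$. It gives some signed coordinate vector the score $\|v\|_\infty$. The learner therefore always proposes a signed coordinate vector, and has regret at least $1-1/(2T)\ge1/2$. ∎

## References

Angluin, D., and Dohrn, T. 2017. The power of random counterexamples. In *ALT*.

Block, A.; Rakhlin, A.; and Shetty, A. 2024. On the performance of empirical risk minimization with smoothed data. In *COLT*.

Boutilier, C.; Regan, K.; and Viappiani, P. 2009. Online feature elicitation in interactive optimization. In *ICML*.

Cai, Y.; Gupta, A.; Gupta, V.; Guruganesh, G.; Jiang, Y.; Liaw, C.; Mehta, A.; Paes Leme, R.; Velegkas, G.; and Wang, D. 2026. Efficient online inverse optimization with $O(d)$ regret. arXiv:2609.13440.

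Cesa-Bianchi, N.; Lugosi, G.; and Stoltz, G. 2005. Minimizing regret with label efficient prediction. *IEEE Transactions on Information Theory* 51.

Cesa-Bianchi, N.; Mansour, Y.; and Stoltz, G. 2007. Improved second-order bounds for prediction with expert advice. *Machine Learning* 66.

Dasgupta, S., and Sabato, S. 2020. Robust learning from discriminative feature feedback. arXiv:2003.03946.

Dewasurendra, P. 2026. Multiscale reward hedging from correct demonstrations. arXiv:2608.06825.

Gollapudi, S.; Guruganesh, G.; Kollias, K.; Manurangsi, P.; Paes Leme, R.; and Schneider, J. 2021. Contextual recommendations and low-regret cutting-plane algorithms. In *NeurIPS*.

Gupta, A.; Guruganesh, G.; Lin, H.; Mirrokni, V.; Paes Leme, R.; and Woodruff, D. P. 2026. Optimal and efficient online inverse optimization. arXiv:2610.08735.

Herbster, M., and Warmuth, M. K. 1998. Tracking the best expert. *Machine Learning* 32.

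Horvitz, D. G., and Thompson, D. J. 1952. A generalization of sampling without replacement from a finite universe. *JASA* 47.

Littlestone, N. 1988. Learning quickly when irrelevant attributes abound. *Machine Learning* 2.

Littlestone, N., and Warmuth, M. K. 1986. Relating data compression and learnability. Manuscript.

Oswal, U.; Bhargava, A.; and Nowak, R. 2019. Linear bandits with feature feedback. arXiv:1903.03705.

Pisier, G. 1981. Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle*.

Poulis, S., and Dasgupta, S. 2017. Learning with feature feedback: From theory to practice. In *AISTATS*.

Sakaue, S. 2026a. Simple projection-free algorithm for contextual recommendation with logarithmic regret and robustness. arXiv:2603.20826.

Sakaue, S. 2026b. Tight regret bound for online inverse linear optimization via multiscale matrix weights. arXiv:2609.26978.

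Shivaswamy, P., and Joachims, T. 2015. Coactive learning. *JAIR* 53.

Teso, S.; Dragone, P.; and Passerini, A. 2017. Coactive critiquing: Elicitation of preferences and features. In *AAAI*. arXiv:1612.01941.

Zhou, Z. 2026. Online inverse linear optimization with optimal regret rates and quadratic overhead per round. arXiv:2612.23967.
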